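# Can Trust Settle Down? Sharp Limits on Replicator Dynamics in a User–AI Creator Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Bashir et al., users pay to monitor AI creators, each of whom is always safe or always unsafe. Full safety is stable when the sanction exceeds the cost of safety. We ask how far a richer set of user strategies can replace such a sanction under two-population replicator dynamics.

If unsafe AI is harmful, the sanction is below the cost of safety and blind adoption is available, the time-averaged share of unsafe creators has an explicit floor. Our main result bounds how well the system can settle at a partly safe state. Fix any distribution of user strategies, and vary the initial state within a natural two-parameter family. For almost all payoffs and initial states, convergence is no faster than $t^{-1/4}$. With $n$ strategies in general position, the residual oscillation is at least of order $n^{-1/2}$ outside a set of small volume. Even a distribution tuned to the payoffs cannot approach a prescribed limit faster than $t^{-1/2}$, except from a null set of initial states.

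When monitoring is cheap enough and constant monitoring would deter creators, we attain all three exponents and approach the floor arbitrarily closely. The first two exponents are attained by letting the checking probability evolve.

**Keywords:** AI governance, trust, costly monitoring, replicator dynamics, lower bounds, adiabatic invariants

## I. Introduction

Sanctions for unsafe AI may be smaller than the cost of making it safe. Compliance then depends on users who check a system and leave when they find a fault. This mechanism invites cycles: safe creators make checking look wasteful, and lax users make safety look wasteful. It therefore matters both how much safety vigilance can buy and whether that level can be held steady.

Bashir et al. [1] study this interaction, building on the view of trust as reduced monitoring [2, 3]. With five user strategies they identify three stable regimes, and the safe one needs a sanction $v$ above the safety cost $c$. For $v<c$, their numerical solutions oscillate at intermediate monitoring costs and collapse at high ones. This leaves open whether better strategies, or more of them, would remove the problem.

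The closest general results are qualitative. Multi-population replicator dynamics preserve a volume, and mixed equilibria of finite games are not asymptotically stable [4–6]. Oscillations can be damped by changing the dynamics, through mutation [7], entropic regularisation [8] or unequal adaptation rates [9]. Wang and Chizat [10] show that partial curvature of the payoffs generically makes gradient methods converge locally. Curvature also drives our examples. Replicator dynamics on continuous trait spaces are treated in [11–13]. We know of no earlier bound on the rate of convergence to a mixed state that holds for every strategy set.

We keep the payoffs and replicator dynamics of [1] and allow arbitrary user strategies. Section III proves a floor on unsafe development for $v<c$, and three speed limits that hold outside null or small sets. Section IV gives matching examples when monitoring is affordable and can deter. These include a fourth long-run regime, in which the populations converge to a mostly safe state if checks are cheap, even with $v=0$.

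We use three classical tools: the reduction of selection equations to finitely many variables [14], their Hamiltonian form [5], and adiabatic invariance [15]. The main new step is to count volume jointly over states and payoff parameters. This removes any need for regularity of the strategy set.

## II. Models and Methods

### A. The repeated game with arbitrary user strategies

A user meets a creator for $r\ge3$ rounds. The creator is either safe (**C**) or unsafe (**D**) throughout.

- Adoption gives the user $b_u>0$ against **C** and $-h<0$ against **D**. In the notation of [1], $h=-\mu b_u$.
- A check costs $\epsilon>0$ and reveals the creator's behaviour at the end of the round. Users have no other information.
- A creator earns $b_c$ per adopted round. A safe creator pays $c>0$ in every round. An unsafe one pays $v\in[0,b_c)$ per adopted round.

A user strategy may be randomised and depend on the whole history. Its *profile* $(S,U,M_C,M_D)\in[0,1]^4$ lists the expected fractions of rounds adopted against **C** and **D**, followed by the expected fractions checked.

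**Table I. Profiles.** The first five rows reproduce the payoffs of [1], where $\theta_T,\theta_D$ are thresholds and $p_T,p_D$ are checking probabilities.

| Strategy | $S$ | $U$ | $M_C$ | $M_D$ |
|---|---|---|---|---|
| AllA | 1 | 1 | 0 | 0 |
| AllN | 0 | 0 | 0 | 0 |
| TFT | 1 | $1/r$ | 1 | 1 |
| TUA | 1 | $1/r$ | $(\theta_T+(r-\theta_T)p_T)/r$ | 1 |
| DtG | 1 | $1/r$ | 1 | $(\theta_D+(r-\theta_D)p_D)/r$ |
| Spot$(p)$ | 1 | $\frac1r\sum_{j=0}^{r-1}(1-p)^j$ | $p$ | $p$ |
| Once$(q)$ | 1 | $1-q(r-1)/r$ | $(q+\omega q^2)/r$ | $(q+\omega q^2)/r$ |

Spot$(p)$ checks each round with probability $p$ and adopts unless its latest check found a fault. It runs from AllA at $p=0$ to TFT at $p=1$.

Once$(q)$ checks the first round with probability $q$ and leaves for good on finding a fault. It also checks the last round with probability $\omega q^2$, for a fixed $\omega\in(0,1]$. This last check only serves to make costs strictly convex.

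Let $\alpha$ be the share of safe creators, and let $\langle\cdot\rangle$ denote the average over users. A user's fitness is $d+\alpha m$, and the advantage of **C** over **D** is $\langle g\rangle-c$, where

$$d=-hU-\epsilon M_D,\qquad m=b_uS+hU-\epsilon(M_C-M_D),\qquad g=b_cS-(b_c-v)U .$$

### B. Evolutionary dynamics

The user population is a probability measure $x_t$ on profiles. The replicator dynamics are

$$\dot x_t=\big(d+\alpha m-\langle d+\alpha m\rangle\big)x_t,\qquad \dot\alpha=\alpha(1-\alpha)\big(\langle g\rangle-c\big).\tag{1}$$

A *repertoire* is any probability measure $x$ on profiles. Put $\Sigma(\ell)=1/(1+e^{-\ell})$. An *initial state* $(\lambda,\ell_0)\in\mathbb R^2$ means

$$x_0\propto e^{\lambda m}x,\qquad \alpha(0)=\Sigma(\ell_0).$$

Thus $\lambda$ shifts users towards strategies that gain most from safe creators. Every non-empty set of initial conditions that is open in total variation contains, for some $x$, a positive area of these states.

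**Lemma II.1.** *The solution of (1) is $x_t\propto e^{td+Am}x$, $\alpha=\Sigma(\ell)$, where*

$$\dot A=\Sigma(\ell),\qquad \dot\ell=G(t,A)-c,\qquad G(t,A)=\frac{\int g\,e^{td+Am}\,dx}{\int e^{td+Am}\,dx},\tag{2}$$

*and $(A,\ell)(0)=(\lambda,\ell_0)$. The flow of (2) preserves area. If each solution starting in a measurable set $N$ lies in a set $\mathcal R_t$ for all large $t$, then $\operatorname{area}N\le\liminf_t\operatorname{area}\mathcal R_t$.*

*Proof.* Integrating the first equation of (1) gives the formula. The vector field (2) has zero divergence, so Liouville's theorem applies. The last claim follows from Fatou's lemma. ∎

## III. Analysis of Arbitrary Repertoires

### A. The level of safety

**Theorem III.1.** *Let $v<c$, and let AllA lie in the support of $x$. From every initial state,*

$$\limsup_{T\to\infty}\frac1T\int_0^T(1-\alpha)\,dt\ \ge\ u_{\min}:=\min\Big\{\frac{\epsilon}{h(r-1)},\ \frac{b_u}{b_u+h}\Big\}.$$

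The floor does not depend on $v$. This echoes Tsebelis's observation that penalties leave equilibrium violation rates unchanged in inspection games [16]. Under weak sanctions, the best possible limit is therefore a mixed one.

### B. Speed limits

Fix $r,\epsilon,b_c,v$. A *scenario* is a point $(b_u,h,c,\lambda,\ell_0)\in(0,\infty)^3\times\mathbb R^2$.

**Theorem III.2.** *Fix a compact box $\mathcal Q$ of scenarios and $\delta\in(0,\frac12)$. There is a constant $C$ such that the following hold for every repertoire $x$ and every $B>0$.*

**(a)** *The scenarios in $\mathcal Q$ for which some $\alpha_\infty\in[\delta,1-\delta]$ satisfies*
$$\limsup_{t\to\infty}t^{1/4}|\alpha(t)-\alpha_\infty|<B$$
*have volume at most $CB^2$.*

**(b)** *Suppose $x$ has $n$ profiles, no three of them collinear. The scenarios in $\mathcal Q$ for which $\alpha(t)$ eventually stays in some subinterval of $[\delta,1-\delta]$ of length at most $Bn^{-1/2}$ have volume at most $CB^2$.*

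**(c)** *For all payoff parameters and each $\alpha^*\in(0,1)$, the initial states with*
$$\limsup_{t\to\infty}t^{1/2}|\alpha(t)-\alpha^*|<B$$
*have area at most $8B^2/(\alpha^*(1-\alpha^*))$.*

Letting $B\to0$ in (a) shows that, for any repertoire, convergence to an interior limit at rate $o(t^{-1/4})$ occurs only on a null set of scenarios. The limit may depend on the scenario. Both theorems are proved in Appendix A.

## IV. Analysis of Evolving Monitoring Rates

### A. Attaining the limits

For either Spot or Once, write the monitoring rate as a function $M(U)$ on $[1/r,1]$. It is smooth, with $M'<0<M''$. For Spot this follows from $U'(p)<0<U''(p)$. Define

$$U^*=\frac{b_c-c}{b_c-v},\qquad \alpha^*=1-\frac{\epsilon\,|M'(U^*)|}{h}.\tag{3}$$

We assume

$$1/r<U^*<1\quad\text{and}\quad\alpha^*>0.\tag{4}$$

These conditions say that TFT deters creators, that $v<c$, and that checks are not too costly. Let $p^*$ or $q^*$ denote the member of the family with $U=U^*$.

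**Theorem IV.1.** *Assume (4) for the family concerned, and fix any initial state.*

**(a)** *Let $x$ be carried by Spot or by Once, with a continuous positive density near $U^*$. Then $x_t$ concentrates at $U^*$ and*
$$\alpha(t)=\alpha^*+O(t^{-1/4}).$$
*This remains true after adding a sufficiently small share of finitely many other strategies, each earning less against $\alpha^*$ than the member $U^*$.*

**(b)** *Let $x$ be uniform on Spot$(j/n)$, $0\le j\le n$, where $\operatorname{dist}(np^*,\mathbb Z)\ge\theta>0$. Then*
$$|\alpha(t)-\alpha^*|\le C\,(t^{-1/4}+n^{-1/2})\qquad(t\ge1),$$
*where $C$ may depend on $\theta$, the payoffs and the initial state, but not on $n$.*

**(c)** *Let $x\propto\delta_{q^*}+|q-q^*|\,dq$ on Once. Then $\alpha(t)=\alpha^*+O(t^{-1/2})$.*

The proof is in Appendix B. Each part matches the corresponding exponent in Theorem III.2. The repertoire in (c) escapes the $t^{-1/4}$ limit because its atom depends on the exact value of $c$.

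For Once, (3) gives
$$1-\alpha^*=(1+2\omega q^*)\frac{\epsilon}{h(r-1)}.$$
Letting $\omega\to0$ shows that Theorem III.1 is sharp whenever $U^*>1/r$ and the first term of $u_{\min}$ is the smaller one.

Informally, the exponents have a common source. If monitoring has standard deviation $\sigma$ among users, the system oscillates at a frequency of order $\sigma$. An orbit's enclosed area is nearly conserved, so the amplitude of $\alpha$ is of order $\sqrt\sigma$. The three cases correspond to $\sigma$ of order $t^{-1/2}$, $1/n$ and $1/t$.

### B. Numerical illustration

Take the parameters used in [1]: $b_u=b_c=4$, $h=0.8$, $r=10$, $c=0.5$, $v=0.1$, $\theta_T=\theta_D=3$ and $p_T=p_D=1/4$. For Spot, (3) gives $p^*\approx0.0243$ and $1-\alpha^*\approx0.316\,\epsilon$.

| $\epsilon$ | Limiting safe share with Spot | Ceiling $1-u_{\min}$ |
|---|---|---|
| 0.1 | 96.8% | 98.6% |
| 0.5 | 84.2% | 93.1% |
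| 1 | 68.4% | 86.1% |

Against $\alpha^*$, TUA and DtG gain at most $0.72(1-\alpha^*)-0.475\,\epsilon<0$ over AllA. For $\epsilon\le2$, AllA also beats AllN. Since Spot$(p^*)$ beats AllA, Theorem IV.1(a) allows small shares of all five original strategies. The five-strategy solutions in [1], started from equal shares, oscillate at $\epsilon=0.5$ and collapse at $\epsilon=1$.

## V. Conclusions and Implications for AI Governance

Within this model, a sanction above the cost of safety is not needed for convergence to a mostly safe state. Under (4), cheap checks and a continuous spread of monitoring habits suffice.

This substitute has two costs. While blind adoption is available, a positive share of unsafe creators remains. For typical payoffs, fluctuations also fade no faster than $t^{-1/4}$, a rate at which halving them takes sixteen times as long. By comparison, the safe equilibrium of [1] for $v>c$ is approached exponentially fast.

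Our results concern infinite populations, error-free checks and two creator types. The speed limits do not cover dynamics with mutation or exploration. Non-adoption remains locally attracting when AllN is present, so Theorem IV.1(a) needs its initial share to be small. We leave open whether the exponent $1/4$ remains optimal with more creator types.

## Appendix A: Proofs of the lower bounds

In both appendices, $C$ and $a$ denote large and small positive constants that may change between occurrences.

### Proof of Theorem III.1

A user behaves identically against **C** and **D** up to and including the round of its first check. Let $q$ be the probability that this check comes before round $r$. Then $S-U\le q(r-1)/r$ and $M_C,M_D\ge q/r$. Hence $M_C,M_D\ge(S-U)_+/(r-1)$.

Fix $u_1<u_{\min}$. Note that $1-U\le(1-S)+(S-U)_+$. At any unsafe share $u\le u_1$, a strategy's payoff minus that of AllA is therefore at most

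$$-\big[(1-u)b_u-uh\big](1-S)-\Big[\frac{\epsilon}{r-1}-uh\Big](S-U)_+\le-a(1-U).$$

Suppose the time-averaged unsafe share is eventually at most $u_1$. Measure weights relative to the growth of AllA. For each $\eta>0$, the set $\{U\le1-\eta\}$ has weight at most $e^{-a\eta t}$. A small neighbourhood of AllA has weight at least a positive multiple of $e^{-a\eta t/2}$. Thus $\langle U\rangle\to1$ and $\limsup\dot\ell\le v-c<0$. This forces $\alpha\to0$, a contradiction. ∎

### Proof of Theorem III.2(a)

Let $P$ be the projection of $\mathcal Q$ onto $(b_u,h)$. We first show that, for all $t\ge1$ and every repertoire,

$$\int_P\int_{\delta t/4}^{(1-\delta/4)t}|G_A(t,A)|\,dA\,db_u\,dh\le C.\tag{A1}$$

We have $G_A=\operatorname{Cov}(g,m)$, so $|G_A|\le C(\operatorname{Var}m+\operatorname{Var}S+\operatorname{Var}U)$. The exponent in (2) is

$$td+Am=Ab_uS-(t-A)hU-\epsilon AM_C-\epsilon(t-A)M_D.$$

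Consequently,

$$\partial_A\langle m\rangle=\operatorname{Var}m,\qquad \partial_{b_u}\langle S\rangle=A\operatorname{Var}S,\qquad \partial_h\langle U\rangle=-(t-A)\operatorname{Var}U.$$

The three means are bounded. So $\int\operatorname{Var}m\,dA\le C$, while $\int\operatorname{Var}S\,db_u$ and $\int\operatorname{Var}U\,dh$ are at most $4/(\delta t)$. This proves (A1).

Now put $\tau=\sqrt T$, $\beta=2BT^{-1/4}$, and write $A_T,\ell_T,\alpha_T$ for the values at time $T$. Let $N_T$ be the set of scenarios in $\mathcal Q$ satisfying

$$\alpha_T\in[\tfrac\delta2,1-\tfrac\delta2],\qquad |\alpha_T-A_T/T|\le2\beta,\qquad \max_{0\le u\le\tau}|\alpha(T+u)-\alpha_T|\le\beta .$$

Each scenario in (a) belongs to $N_T$ for all large $T$. For the middle condition, integrate $\dot A=\alpha$ to get $|A_T-\alpha_\infty T|\le\frac43BT^{3/4}+O(1)$. By Fatou's lemma, it suffices to bound $\operatorname{vol}N_T$ for large $T$. By area preservation, we may use the coordinates $(b_u,h,c,A_T,\ell_T)$.

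Fix all of these except $c$. In $N_T$ we have $|\ell(T+\tau)-\ell_T|\le C\beta$ and $|A(T+u)-A_T-u\alpha_T|\le\beta\tau$. Integrating $\dot\ell=G-c$ gives

$$\Big|c-\frac1\tau\int_0^\tau G(T+u,A_T+u\alpha_T)\,du\Big|\le\frac{C\beta}{\tau}+\frac1\tau\int_0^\tau\!\!\int_{-\beta\tau}^{\beta\tau}|G_A(T+u,A_T+u\alpha_T+z)|\,dz\,du.$$

Since $G$ does not involve $c$, this confines $c$ to an interval whose half-length is the right-hand side.

Integrate that length over $b_u,h,A_T$ and $y=\alpha_T-A_T/T\in[-2\beta,2\beta]$, using $d\ell_T\le C\,dy$. For fixed $u,z,y$, the argument $A_T(1+u/T)+uy+z$ has derivative at least $1$ in $A_T$. For large $T$, it lies in the range of (A1) with $t=T+u$. Therefore

$$\operatorname{vol}N_T\le C\beta\Big(\frac{T\beta}{\tau}+\beta\tau\Big)\le CB^2.\qquad∎$$

### Proof of Theorem III.2(b)

Put $\beta=Bn^{-1/2}$. As $\mathcal Q$ is bounded, we may assume $\beta<\delta/2$.

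*Step 1: exceptional parameters.* Discard all $c$ within $\beta^2$ of one of the $n$ values $g_i$. This removes volume at most $Cn\beta^2$.

The payoff difference between two profiles is $\alpha P_1(b_u)-(1-\alpha)P_2(h)$, where $P_1=b_u\Delta S-\epsilon\Delta M_C$ and $P_2=h\Delta U+\epsilon\Delta M_D$. Outside a null set of $(b_u,h)$, a tie at some $\alpha\in(0,1)$ requires both polynomials to be non-zero. A tie with a third profile further requires $P_1\tilde P_2\equiv\tilde P_1P_2$, which makes the three profiles collinear. We may therefore assume that the payoff lines are distinct and that no three meet over $(0,1)$.

*Step 2: reduction to two strategies.* The upper envelope of the lines $d_i+\alpha m_i$ has fewer than $n$ kinks $\alpha_k$ in $[\delta,1-\delta]$. Consider a solution as in (b). Its $\ell$ is bounded, and the limit points of $A/t$ lie in $[\delta,1-\delta]$.

At large times, if $|A-\alpha_kt|$ exceeds a large constant for every $k$, one strategy has almost all the weight. Then $|\dot\ell|\ge\beta^2/2$, so such episodes have bounded duration. Since the lines $\alpha_kt$ move apart, $\zeta=A-\alpha_kt$ is bounded for one $k$. In particular, $|\alpha(t)-\alpha_k|\le\beta$ eventually.

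Let strategies $i,j$ meet at this kink, with $\Delta m=m_j-m_i>0$ and $\Delta g=g_j-g_i$. All other strategies die out. By Arzelà–Ascoli, each limit point of $(\zeta,\ell)$ lies on a complete bounded orbit of

$$\dot\zeta=\Sigma(\ell)-\alpha_k,\qquad\dot\ell=g_i-c+\Delta g\;\Sigma\big(\zeta\Delta m+\log(x_j/x_i)\big),$$

along which $|\alpha-\alpha_k|\le\beta$. Here $x_i,x_j$ are the weights in the repertoire. Such an orbit exists only if $\Delta g\neq0$ and $q=(c-g_i)/\Delta g\in(0,1)$. If $\Delta g>0$, the only one is the saddle point, and Lemma II.1 gives area zero.

*Step 3: area around a centre.* Let $\Delta g<0$ and $\varrho_k=|\Delta g|/\Delta m$. Let $(\zeta_k,\ell_k)$ be the rest point and $y=(\zeta-\zeta_k)\Delta m$. The orbits are closed level curves of

$$\int_{\ell_k}^{\ell}(\Sigma-\alpha_k)+\varrho_k\Lambda(y),\qquad\Lambda(y)=\log(1-q+qe^y)-qy .$$

Evaluating at $y=0$ bounds the level by $C\beta^2$. Since $\Lambda''\ge q(1-q)e^{-|y|}$, we have $\Lambda\ge a\,q(1-q)\min(y^2,|y|)$. Thus

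$$|y|\le\sqrt X+X,\qquad X=\frac{C\beta^2}{\varrho_k\,q(1-q)}.$$

By Lemma II.1, the corresponding initial states have area at most $C\beta(\sqrt X+X)/\Delta m$. Integrate over $c$, using $dc=|\Delta g|\,dq$ and $q,1-q\ge a\beta^2$. The result is at most

$$C\big(\beta^2\sqrt{\varrho_k}+\beta^3\log(1/\beta)\big)\le C\beta^2(1+\varrho_k).$$

*Step 4: summing over kinks.* Differentiating the tie condition gives

$$\partial_{b_u}\alpha_k=-\alpha_k\frac{\Delta S}{\Delta m},\qquad\partial_h\alpha_k=(1-\alpha_k)\frac{\Delta U}{\Delta m}.$$

So $\varrho_k\le C(|\partial_{b_u}\alpha_k|+|\partial_h\alpha_k|)$. For fixed $h$ and $\alpha$, the payoffs are $n$ affine functions of $b_u$, whose envelope has fewer than $n$ kinks. Changing variables from $b_u$ to $\alpha_k$, for each pair with $\Delta S\ne0$, therefore gives $\int\sum_k|\partial_{b_u}\alpha_k|\,db_u\le n$. The same argument applies to $h$. The total volume is at most $Cn\beta^2=CB^2$. ∎

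### Proof of Theorem III.2(c)

Each such solution eventually satisfies

$$|A-\alpha^*t|\le2B\sqrt t,\qquad|\ell-\Sigma^{-1}(\alpha^*)|\le\frac{B}{\alpha^*(1-\alpha^*)\sqrt t}.$$

Apply Lemma II.1 to these rectangles. ∎

## Appendix B: Proof of Theorem IV.1

Index the family by $s=h(U-U^*)$, which ranges over a compact interval $I$ with $0$ in its interior. Relative to the member $s=0$, fitness equals $(\alpha-\alpha^*)s-\phi(s)$, where

$$\phi(s)=(1-\alpha^*)s+\epsilon\big[M(U^*+s/h)-M(U^*)\big].$$

By (3), $\phi(0)=\phi'(0)=0$. Also $a\le\phi''\le C$. Put $k=\phi''(0)$ and $\kappa=(b_c-v)/h$, so that $g-c=-\kappa s$.

Set $\xi=A-\alpha^*t$, and shift $\ell$ so that $\ell=0$ corresponds to $\alpha^*$. Define $K$ by $K(0)=0$ and $K'(\ell)=\alpha-\alpha^*$. It is strictly convex, with $\ell K'\ge K\ge a\min(\ell^2,|\ell|)$. System (2) becomes

$$\dot\xi=K'(\ell),\qquad\dot\ell=-\kappa W_\xi+f(t),\qquad W(t,\xi)=\log\int_Ie^{-t\phi(s)+\xi s}\,x(ds).\tag{B1}$$

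Here $f=0$ unless other strategies are added. If their total share is $\eta\le\frac12$, their payoff deficit gives $|f|\le C\eta\,e^{-at+C|\xi|-W}$. From now on, $\langle\cdot\rangle$ is the average within the family.

### 1. Global convergence

**Lemma B.1.** *In case (a), for small enough $\eta$, we have $f=O(e^{-at})$, $\ell\to0$ and $\xi/\sqrt t\to0$.*

*Proof.* Let the density be bounded below on $[-2s_0,2s_0]$. For $\xi\ge0$, restrict the integral in (B1) to $[s_1,s_1+s_0/\sqrt{1+t}]$, with $s_1=\min(s_0,a\xi/(1+t))$. On this interval, $-t\phi+\xi s\ge\xi s_1/2-C$. Arguing symmetrically for $\xi<0$, we obtain

$$W\ge a\min\Big(\frac{\xi^2}{1+t},|\xi|\Big)-\tfrac12\log(1+t)-C.\tag{B2}$$

The function $H=K+\kappa W$ satisfies $\dot H=-\kappa\langle\phi\rangle+K'f\le|f|$. As long as $\int_0^t|f|\le1$, (B2) therefore gives

$$|\ell|\le C\log(2+t),\qquad|\xi|\le C\sqrt{(1+t)\log(2+t)}.\tag{B3}$$

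These bounds imply $|f|\le C\eta e^{-at}$, with constants independent of $\eta$. For small $\eta$ the integral never reaches $1$, so (B3) holds for all time.

Put $z=\xi/\sqrt{kt}$ and substitute $s=(z+y)/\sqrt{kt}$. On $|s|\le t^{-2/5}$, the exponent in (B1) is $z^2/2-y^2/2+O(t^{-1/5})$, and the density is asymptotically constant. Elsewhere, by (B3), the exponent is at most $-at^{1/5}$. Hence $y$ is asymptotically standard normal, with convergence of moments, uniformly in the range (B3). For a constant $W_0$,

$$W=W_0-\tfrac12\log t+\tfrac12z^2+o(1),$$
$$t\langle\phi\rangle=\tfrac12(1+z^2)+o(1+z^2),\qquad\xi W_\xi=z^2+o(1+z^2).$$

Define $L=H-\kappa W_0+\frac\kappa2\log t-\xi\ell/(3t)$. By (B3), $\xi\ell/t\to0$, so $L=K+\kappa z^2/2+o(1)$. Differentiating,

$$t\dot L=-\tfrac13\ell K'-\tfrac\kappa6z^2+o(1+z^2)\le-\tfrac14L+o(1).$$

Thus $\limsup L\le0$, which gives $\ell\to0$ and $z\to0$. ∎

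### 2. The balanced population

We treat cases (a) and (b) together, with $1/n=0$ in case (a). All constants are independent of $n$.

The mean $W_\xi$ increases strictly from negative to positive values, so it has a unique zero $\bar\xi(t)$, which is smooth in $t$. Write $\mathbb E$ for the average at $(t,\bar\xi(t))$, and set

$$\sigma^2=\mathbb Es^2,\qquad R=\phi-\mathbb E\phi-s\,\frac{\mathbb E[\phi s]}{\sigma^2},\qquad w=t^{-1/2}+\frac1n.$$

Thus $R$ is the residual of the least-squares affine fit to $\phi$.

**Lemma B.2.** *Whenever $w$ is small enough,*

$$aw\le\sigma\le Cw,\qquad\mathbb Ee^{|s|/w}\le C,\qquad(\mathbb ER^2)^{1/2}\le C\rho,\quad\text{where }\rho=t^{-1}e^{-at/n^2}.$$

*Proof.* The first two claims imply $|R|\le C(s^2+w^2)$. This gives the third in case (a), and in case (b) for $t\le n^2$.

In case (a), the Gaussian approximation above also applies to exponential moments. It gives $\bar\xi=o(\sqrt t)$ and the first two claims.

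In case (b), the grid spacing is of order $1/n$. The two grid points $s^-<0<s^+$ adjacent to zero satisfy $|s^\pm|\ge a/n$, by the condition on $np^*$. Consider $\xi=t\phi'(\hat s)$ with $\hat s\in\frac12I$. At least $anw$ grid points lie within $Cw$ of $\hat s$. Since $a\le\phi''\le C$, each grid point $s$ has mass at most

$$\frac{C}{nw}\exp\big(Ctw^2-at(s-\hat s)^2\big).\tag{B4}$$

An interval of length $w$ contains at most $Cnw$ grid points, and $tw^2\ge1$. So the mass of $\{|s-\hat s|\ge yw\}$ is at most $Ce^{-ay^2}$, and the mean is within $Cw$ of $\hat s$. By monotonicity of the mean, $\bar\xi$ corresponds to some $|\hat s|\le Cw$. This proves the exponential bound and $\sigma\le Cw$.

If $nw$ exceeds a large constant, then $tw^2\le4$, and (B4) bounds each mass by $C/(nw)$. This forces $\sigma\ge aw$. Otherwise, $\sigma\ge\min|s^\pm|\ge aw$.

Finally, let $t\ge n^2$. Let $\chi$ be $\phi$ minus its chord through $s^\pm$. It vanishes at $s^\pm$ and lies between $as^2$ and $Cs^2$ at all other grid points. The balanced weights are proportional to $e^{-t\chi+\vartheta s}$ for some $\vartheta$.

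At $\vartheta=C_1n$ with $C_1\ge1$, the negative points contribute at most $C/n$ in absolute value to the unnormalised mean. The point $s^+$ contributes at least $(a/n)e^{aC_1}$. The mean is thus positive for large $C_1$, and symmetry gives $|\vartheta|\le Cn$. Therefore

$$\mathbb ER^2\le\mathbb E\chi^2\le C\sum_{j\ge1}(j/n)^4e^{-aj^2t/n^2+Cj}\le Cn^{-4}e^{-at/n^2}.$$

Decreasing $a$ gives the third claim. ∎

### 3. An adiabatic invariant

Differentiating $\mathbb Es=0$ gives $\dot{\bar\xi}=\mathbb E[\phi s]/\sigma^2=O(w)$. For any fixed function $\psi$, it follows that $\frac d{dt}\mathbb E\psi=-\mathbb E[\psi R]$. Also $\dot R=\mathbb ER^2-\ddot{\bar\xi}s$.

Put $\gamma=\dot\sigma/\sigma$. Differentiating $\mathbb E[Rs]=0$ and $\sigma^2$, and using Lemma B.2 with Cauchy–Schwarz, we get

$$\ddot{\bar\xi}=-\frac{\mathbb E[R^2s]}{\sigma^2}=O(\rho w),\qquad\gamma=-\frac{\mathbb E[Rs^2]}{2\sigma^2}=O(\rho),\qquad\dot\gamma=\frac{\mathbb E[(R^2-\dot R)s^2]}{2\sigma^2}-2\gamma^2=O(\rho w^2).$$

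Define $\bar\ell(t)$ by $K'(\bar\ell)=\dot{\bar\xi}$. Then $\bar\ell=O(w)$ and $\dot{\bar\ell}=O(\rho w)$. Put $\zeta=\xi-\bar\xi$, $y=\ell-\bar\ell$, and

$$\tilde K(t,y)=K(\bar\ell+y)-K(\bar\ell)-K'(\bar\ell)y,\qquad V(t,\zeta)=\log\mathbb Ee^{\zeta s},\qquad E=\tilde K+\kappa V.$$

System (B1) now reads $\dot\zeta=\tilde K_y$, $\dot y=-\kappa V_\zeta+O(\rho w)$.

**Lemma B.3.** *There is $e_0>0$ such that, if $w(t_1)+E(t_1)\le e_0$, then $E(t)\le C\sqrt{t_1}\,w(t)$ for all $t\ge t_1$.*

*Proof.* Work on an interval where $E$ is below a small fixed threshold. By convexity and Lemma B.2, $E$ is then comparable to $y^2+w^2\zeta^2$. Taylor expansion gives

$$y\tilde K_y=2\tilde K+O(E^{3/2}),\qquad\zeta V_\zeta=2V+O(E^{3/2}),\qquad\tilde K_t=O(\rho wE).$$

Since $\mathbb ER=\mathbb E[Rs]=0$,

$$V_t=-\frac{\mathbb E[Re^{\zeta s}]}{\mathbb Ee^{\zeta s}}=\gamma\sigma^2\zeta^2+O(\rho E^{3/2})=2\gamma V+O(\rho E^{3/2}).$$

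Consequently,

$$\dot E=2\gamma\kappa V+O(\rho E^{3/2}+\rho w\sqrt E),\qquad\tfrac{d}{dt}(\zeta y)=2\tilde K-2\kappa V+O(E^{3/2}+\rho\sqrt E).$$

Set $\tilde E=E+\gamma\zeta y/2$. As $\rho\le w^2$, we have $\tilde E=(1+O(w))E$ and

$$\dot{\tilde E}=\gamma\tilde E+O(\rho E^{3/2}+\rho w\sqrt E).$$

Thus $J=\tilde E/\sigma$ satisfies $|\dot J|\le C\rho\sqrt w\,(1+J)^{3/2}$. Because $\rho\sqrt w\le Ct^{-5/4}$,

$$\Big|\frac d{dt}(1+J)^{-1/2}\Big|\le Ct^{-5/4}.$$

So $(1+J)^{-1/2}$ changes by at most $Ct_1^{-1/4}$ after time $t_1$. Its initial value is at least $a\,e_0^{-1/2}t_1^{-1/4}$, since $J(t_1)\le C\sqrt{t_1}\,E(t_1)$ and $t_1^{-1/2}\le e_0$. For small $e_0$, this gives $1+J\le4(1+J(t_1))$. As $w$ decreases,

$$E(t)\le Cw(t)\big(1+J(t_1)\big)\le C\big(w(t_1)+E(t_1)\big)\le Ce_0.$$

For small $e_0$ the threshold is never reached. The first inequality then holds for all $t\ge t_1$ and proves the lemma. ∎

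### 4. Proof of parts (a) and (b)

In case (a), Lemma B.1 shows that users concentrate at $s=0$ and that $E\to0$. Lemma B.3 then gives $|\ell|\le C(w+\sqrt E)=O(t^{-1/4})$.

For (b), first apply (a) to the uniform distribution of $p$ on $[0,1]$. Fix $t_1$ at which $w+E\le e_0/2$, where $e_0$ is the constant for case (b). The grid repertoires converge weakly to this distribution, so $W$ and its derivatives converge locally uniformly. Hence the solutions on $[0,t_1]$ converge, and so does $E(t_1)$.

For all large $n$, Lemma B.3 now gives $|\ell|\le C\sqrt w\le C(t^{-1/4}+n^{-1/2})$ for $t\ge t_1$. Enlarging $C$ covers $t\le t_1$ and the remaining $n$, since $|\alpha-\alpha^*|\le1$. ∎

### 5. Proof of part (c)

Here $\phi=ks^2/2$ exactly. Up to an additive constant, which we drop,

$$W=\log(1+Y),\qquad Y=a_1\int_I|s|\,e^{-kts^2/2+\xi s}\,ds,$$

for a fixed $a_1>0$. The function $H=K+\kappa W\ge0$ decreases to a limit $H_\infty$, so $\ell$ and $Y$ are bounded.

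The argument for (B2) gives $Y\ge at^{-1}\exp(a\min(\xi^2/t,|\xi|))$ for $t\ge1$. Hence, for large $t$,

$$|\xi|\le C\sqrt{t\log t},\qquad tW\ge a\,e^{a\xi^2/t}.$$

Since $K\ge a\ell^2$ on the bounded range of $\ell$, there is a constant $C_1$ with

$$\tfrac12|\xi\ell|\le\tfrac12tK+C\xi^2/t\le\tfrac12tH+C_1.$$

So $F=tH-\xi\ell/2+C_1+1$ satisfies $F\ge1+tH/2$ and $F/t\to H_\infty$.

Integrating the derivative of $\frac12s|s|e^{-kts^2/2+\xi s}$ over $I$ gives $Y+tY_t+\frac12\xi Y_\xi=O(e^{-at})$. Using this in (B1),

$$\dot F=\big(K-\tfrac12\ell K'\big)+\kappa\big(W-1+e^{-W}\big)+O(e^{-at}).\tag{B5}$$

As $\ell K'\ge K$ and $W$ is bounded, the right-hand side is at most $(1-a)H+o(1)$. Thus $H_\infty\le(1-a)H_\infty$, so $H_\infty=0$ and $F=o(t)$.

By Taylor expansion, (B5) also gives $|\dot F|\le C(H^{3/2}+e^{-at})\le Ct^{-3/2}F^{3/2}$. Therefore $F^{-1/2}$ changes by at most $Ct_1^{-1/2}$ after any large time $t_1$. Since $F=o(t)$, we can choose $t_1$ at which $F^{-1/2}$ exceeds twice this amount. Then $F$ is bounded, so $H=O(1/t)$ and $\ell=O(t^{-1/2})$. ∎
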